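# Fair Influence Maximization on Undirected Networks: A Computational Threshold at the Harmonic Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The welfare approach to fair influence maximization chooses $K$ seeds to maximize an isoelastic welfare function with inequality aversion parameter $\alpha<1$. Its greedy guarantee covers only $\alpha>0$. This leaves out proportional fairness and every stronger aversion to inequality.

We determine how much aversion an efficient algorithm can accommodate under independent cascades on undirected networks, when welfare is measured over individuals or over internally well-connected communities. There is a sharp threshold at $\alpha=-1$. For $-1\le\alpha\le0$, a randomized polynomial-time algorithm finds $K$ seeds that match the welfare of any competing $K$ seeds once each competing utility $u$ is discounted to $\Omega(u^{O(1)})$. The constants do not depend on the network size, the budget or the edge probabilities. For $\alpha<-1$, no uniform guarantee of this kind exists for any positive discount function, unless NP = RP. More generally, under the same assumption, an additive concave welfare function $\sum_v f(u_v)$ admits a uniform guarantee exactly when $uf(u)$ is bounded. With $(1+\varepsilon)K$ seeds, every finite $\alpha$ admits one. The algorithms rest on a new packing inequality for percolation.

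## 1 Introduction

Peer-led interventions in public health and disaster preparedness train a few people and rely on their social ties to reach everyone else. Maximizing total reach can leave some people with almost no chance of being reached. Rahmattalabi et al. (2021) therefore proposed maximizing the isoelastic welfare $\sum_v u_v^\alpha/\alpha$, read as $\sum_v\ln u_v$ at $\alpha=0$. A decision-maker lowers $\alpha$ until the outcome is equitable enough. In their experiments it goes as low as $-9$.

This proposal needs an algorithm at each value of $\alpha$. The objective is monotone and submodular, and for $\alpha>0$ the greedy algorithm attains a $1-1/e$ fraction of the optimum. For $\alpha\le0$ the objective is nonpositive and equals $-\infty$ on the empty set, so the greedy theorem does not apply. These are precisely the values of $\alpha$ that refuse to write anyone off. We ask which of them can be optimized with a guarantee that does not deteriorate as the network grows.

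We answer this question for undirected networks, the setting of that paper's stochastic block model experiments. Welfare is measured over individuals, or over communities whose members are joined with probability bounded below. Our contributions are the following:

*(i)* For $\alpha\in[-1,0]$ we give a polynomial-time algorithm that respects the budget and loses only a constant power and a constant factor in the utilities. For example, it finds seeds with individual Nash welfare at least $\frac12\mathrm{OPT}^{O(1)}$.

*(ii)* For $\alpha<-1$ we rule out every uniform guarantee, however weak, unless NP = RP. The two results extend to a classification of all additive concave welfare functions.

*(iii)* We show that increasing the budget by any fixed percentage removes the barrier for every finite $\alpha$.

*(iv)* We prove a packing inequality for connection probabilities that explains the threshold. It holds for $\alpha\in[-1,0]$ and fails below $-1$.

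**Related Work.** Rui et al. (2023) give a scalable $(1-1/e-\varepsilon)$-approximation for isoelastic welfare with $0<\alpha<1$. Fish et al. (2019) study power means of individual access probabilities, with hardness results and heuristics for the minimum. Guarantees for maximin objectives are known when there are few groups relative to the budget (Tsang et al. 2019), when utilities are averaged over a lottery of seed sets (Becker et al. 2021), or when the budget grows by a logarithmic factor (He and Kempe 2016). We know of no earlier guarantee for finite $\alpha\le0$ that keeps the budget and is independent of the number of individuals.

Bhaskara et al. (2024) use negative logarithms of pairwise connection probabilities as a metric for an edge-addition problem. That metric does not suffice here, because a person may be well served by many seeds that are each far away. We rely instead on the inequality conjectured by Kozma and Nitzan (2024) and proved in 2026.

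Our algorithm borrows three design ideas. Selecting separated centers and then closing some follows the $k$-median rounding of Charikar et al. (2002). Generating constraints from failed rounding attempts is due to Carr et al. (2000). Removing the least demanding vertices first is familiar from source location (Arata et al. 2002).

## 2 Problem Formulation

Let $G=(V,E)$ be an undirected graph with $N$ vertices and rational edge probabilities $p_e\in(0,1)$. Declare each edge *open* independently with probability $p_e$. Write $v\leftrightarrow S$ if an open path joins $v$ to the set $S$. In the Independent Cascade Model (Kempe, Kleinberg, and Tardos 2003), seeds $S$ reach $v$ with probability
$$u_v(S)=\Pr(v\leftrightarrow S).$$
This is the *utility* of $v$. The budget is $K\ge1$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$.

**Welfare.** Let $f:(0,1]\to\mathbb R$ be continuous, strictly increasing and concave. Let $f(0)\ge-\infty$ be its limit at zero, and put $W_f(\mathbf u)=\sum_vf(u_v)$. The isoelastic welfare functions rank utility vectors as the power means do:
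$$M_\alpha(\mathbf u)=\Big(\frac1N\sum_vu_v^\alpha\Big)^{1/\alpha},\qquad M_0(\mathbf u)=\Big(\prod_vu_v\Big)^{1/N}.$$
Here $M_0$ is the Nash welfare and $M_{-1}$ is the harmonic mean.

**Communities.** Given a partition of $V$ into communities, *community welfare* replaces each $u_v$ by the average utility in the community of $v$. The partition is *$h$-cohesive* if $\Pr(v\leftrightarrow w)\ge h$ whenever $v$ and $w$ share a community. Individual welfare is the case of singleton communities, and it is our default.

**Guarantees.** A *discount* is a nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(u)>0$ for $u>0$. Functions act on vectors coordinatewise.

**Definition 1.** An algorithm has *guarantee $g$* for $f$ if, on every instance and with probability at least $2/3$, its output $S$ satisfies
$$W_f(\mathbf u(S))\ \ge\ W_f\big(g(\mathbf u(O))\big)\qquad\text{for all }O\subseteq V\text{ with }|O|\le K.\tag{1}$$
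We call $f$ *approximable* if some randomized polynomial-time algorithm with $|S|\le K$ has some guarantee $g$.

The same $g$ must serve for all graphs, budgets and edge probabilities. For isoelastic welfare, $g(u)=cu$ is an ordinary $c$-approximation of $M_\alpha$. Two elementary obstacles explain why we allow other discounts and why we restrict the communities. The first adapts an argument of Fish et al. (2019). All proofs are in the appendices.

**Proposition 1.** *Suppose NP ≠ RP.*

*(a) For $\alpha\le0$, no randomized polynomial-time algorithm using $K$ seeds has a guarantee $cu$ with $c>0$. For $\alpha<0$, none has a guarantee $cu^\kappa$ with $\kappa<2$.*

*(b) If $f(0)=-\infty$, community welfare over arbitrary partitions is not approximable.*

## 3 Existing Tools

Write $d_v(S)=-\ln u_v(S)\in[0,\infty]$ and think of it as the distance from $v$ to $S$. We use the following results.

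**Harris Inequality** (Harris 1960). Two increasing events are positively correlated. An increasing event and a decreasing event are negatively correlated.

**Gluing.** For vertices $v,b$ and a nonempty set $T$,
$$\Pr(v\leftrightarrow b)\ge\Pr(v\leftrightarrow T)\min_{t\in T}\Pr(t\leftrightarrow b).$$
This is Conjecture 1 of Kozma and Nitzan (2024). For proofs see Leder (2026), OpenAI (2026) and the exposition by Gouéré (2026, Theorem 1). Contracting a set $S$ to one vertex preserves the probabilities of reaching $S$ and can only increase $\Pr(v\leftrightarrow T)$. Hence
$$d_v(S)\le d_v(T)+\max_{t\in T}d_t(S).\tag{2}$$

**Superadditivity.** For $t\in T$ and any vertex $o$,
$$\sum_{t'\in T-t}\Pr(o\leftrightarrow t'\mid t'\not\leftrightarrow T-t')\ \le\ \Pr(o\leftrightarrow T-t\mid t\not\leftrightarrow T-t).\tag{3}$$
This is a case of Lemma 2 of Kozma and Nitzan (2024), which follows from van den Berg, Häggström, and Kahn (2006).

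**Estimating Utilities.** Two-terminal reliability has a fully polynomial randomized approximation scheme (Feng, Fu, and Guo 2026, Theorem 2). After contracting $S$, it yields a nonnegative estimate with
$$d_v(S)-\zeta\le\hat d_v(S)\le d_v(S)$$
in time polynomial in the input size and $1/\zeta$. Infinite distances are recognized exactly. We make polynomially many calls, so after amplification we may assume that all of them succeed.

**Dependent Rounding** (Srinivasan 2001). Given numbers $x_t\in[0,1]$ with integer sum, one can efficiently sample a set $X$ of exactly that size such that $\Pr(t\in X)=x_t$ and $\Pr(J\subseteq X)\le\prod_{t\in J}x_t$ for every set $J$.

**Label Cover** (Arora et al. 1998; Raz 1998; Feige 1998). An instance is a bipartite graph with sides $A,B$, regular of degrees $\Delta_A,\Delta_B$, with a map $\mathrm{pr}_e:\Sigma_A\to\Sigma_B$ on each edge. A labeling satisfies $e=(x,y)$ if $\mathrm{pr}_e$ sends the label of $x$ to the label of $y$. For each $\xi>0$ there are constant degrees and alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\xi$ fraction of the edges.

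## 4 Fair Influence Maximization under Strong Inequality Aversion

### 4.1 The Threshold

In the following statements, $\alpha$, $\delta$ and $\varepsilon$ are fixed constants.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\alpha\in[-1,0]$ and $\delta\in(0,1)$, a randomized polynomial-time algorithm returns at most $K$ seeds $S$ such that, with probability at least $2/3$,*
$$M_\alpha(\mathbf u(S))\ \ge\ (1-\delta)\max_{|O|\le K}M_\alpha\big(\mathbf u(O)^{C/\delta^2}\big).$$

For proportional fairness this reads $M_0(\mathbf u(S))\ge(1-\delta)\,\mathrm{OPT}^{C/\delta^2}$. If the best Nash welfare is bounded away from zero, so is ours. If it is close enough to one, ours can be made as close to one as desired.

**Theorem 2.** *Suppose $uf(u)$ is unbounded on $(0,1]$, and let $g$ be any discount. Unless NP = RP, no randomized polynomial-time algorithm using $K$ seeds has guarantee $g$ for $f$. This holds even when all edges have the same probability, a constant depending only on $f$ and $g$.*

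Together these give the classification.

**Theorem 3 (Dichotomy).** *Suppose NP ≠ RP. On undirected networks, $f$ is approximable if and only if $uf(u)$ is bounded on $(0,1]$. In particular, isoelastic welfare with finite $\alpha<1$ is approximable if and only if $\alpha\ge-1$.*

The obstruction below $-1$ depends on enforcing the budget exactly.

**Theorem 4.** *For every finite $\alpha\le0$ and all $\varepsilon,\delta\in(0,1)$, a randomized polynomial-time algorithm using at most $(1+\varepsilon)K$ seeds has guarantee $g(u)=(1-\delta)u^{256/\varepsilon}$.*

**Corollary 1.** *An algorithm with guarantee $g$ for individual welfare has guarantee $u\mapsto g(hu)$ for community welfare, simultaneously over all $h$-cohesive partitions. Consequently, Theorem 3 holds for $h$-cohesive communities for every fixed $h\in(0,1]$.*

| Welfare over | Seeds | $0<\alpha<1$ | $-1\le\alpha\le0$ | $\alpha<-1$ |
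|---|---|---|---|---|
| Arbitrary communities | $K$ | ✓ (known) | ✗ (Prop. 1) | ✗ (Prop. 1) |
| Individuals or cohesive communities | $K$ | ✓ (known) | ✓ (Thm. 1) | ✗ (Thm. 2) |
| Individuals or cohesive communities | $(1+\varepsilon)K$ | ✓ (known) | ✓ (Thm. 4) | ✓ (Thm. 4) |

*Table 1: Existence of a uniform guarantee on undirected networks, assuming NP ≠ RP.*

### 4.2 A Packing Inequality

For $\beta\ge0$ define $\varphi_\beta(x)=(e^{\beta x}-1)/\beta$, with $\varphi_0(x)=x$. Maximizing $M_{-\beta}$ is the same as minimizing the loss $\sum_v\varphi_\beta(d_v(S))$. For $x,y\ge0$ and $k\ge1$,
$$\varphi_\beta(x+y)=\varphi_\beta(x)+e^{\beta x}\varphi_\beta(y),\qquad k\varphi_\beta(x)\le\varphi_\beta(kx).\tag{4}$$
If $\beta\le1$, then also $x\le\varphi_\beta(x)\le e^x-1$.

To bound the optimal loss from below, we show that people who rarely reach one another cannot be served well by fewer seeds than there are people.

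**Proposition 2.** *Let $T,O\subseteq V$. For $t\in T$ put $\eta_t=u_t(T-t)$, and suppose $u_t(O)>0$. Then*
$$|T|-|O|\ \le\ \sum_{t\in T}\min\Big\{1,\ 16\,\frac{\eta_t}{1-\eta_t}\cdot\frac{1-u_t(O)}{u_t(O)^2}\Big\}.\tag{5}$$
*Consequently, for every $\beta\in[0,1]$,*
$$|T|-|O|\ \le\ \sum_{t\in T}\frac{\varphi_\beta\big(16\,d_t(O)\big)}{\varphi_\beta\big(d_t(T-t)\big)},\tag{6}$$
*where a term with infinite denominator is zero.*

Suppose $T$ is a good seed set that is too large. The denominator in (6) is the loss that $t$ suffers if it alone gives up its seed. The summands can therefore serve as probabilities of removal. They add up to enough removals, and the expected loss of each $t$ is bounded in terms of its distance to $O$.

**Remark 1 (Why the Harmonic Mean).** Join $t_0$ to each of $o_1,\dots,o_K$ with probability $1/K$. Join each $o_i$ to a new vertex $t_i$ with probability $\gamma$. Take $T=\{t_0,\dots,t_K\}$ and $O=\{o_1,\dots,o_K\}$, so that the left side of (6) is $1$. For $\beta>1$, the term of $t_0$ is $O(\gamma^\beta)$ and the other terms total $O_\gamma(K^{1-\beta})$. Taking $\gamma$ small and then $K$ large refutes (6), whatever constant replaces $16$.

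Thus for $\beta>1$, many weak ties can save a seed more cheaply than any removal can. The proof of Theorem 2 makes finding such savings NP-hard.

### 4.3 From Packing to Welfare Maximization

Fix $\beta\in[0,1]$, $L\ge1$ and $\lambda\in(0,1]$. Write $\varphi=\varphi_\beta$, and compute all estimates with accuracy $\zeta=\lambda/20$. The first step builds a set that is close to everyone and whose members are far from one another.

**Lemma 1.** *Given numbers $s_v\ge\lambda$, one can find in polynomial time a set $T$ with $d_v(T)\le8s_v$ for all $v\in V$ and $\hat d_t(T-t)\ge s_t$ for all $t\in T$.*

The second step finds suitable target distances. Write $D_t=\hat d_t(T-t)$. A *certificate* is a vector $\mathbf r\in\mathbb R^V$ and a set $T$ such that:

- **(C1)** $r_v\ge\lambda/L$ for all $v$.
- **(C2)** $r_w\le r_v+16\,\hat d_v(\{w\})+2\lambda$ for all $v,w$.
- **(C3)** $d_v(T)\le8Lr_v$ for all $v$, and $D_t\ge Lr_t$ for all $t\in T$.
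- **(C4)** $\sum_{t\in T}\varphi(r_t)/\varphi(D_t)\ge|T|-K$.

By (C3) and (4), each summand in (C4) is at most $1/L$.

**Lemma 2.** *Let $F(\mathbf r)=\sum_v\varphi_{\beta'}(\Lambda r_v)$, where $\Lambda\ge1$ and either $\beta'=\beta$ or $\beta'\ge\beta=0$. Suppose $G$ has at most $K$ components. One can find in polynomial time a certificate such that, for all $|O|\le K$,*
$$F(\mathbf r)\le F\big(16\,\mathbf d(O)+2\lambda/L\big).$$

A certificate already suffices for Theorem 4. The last step restores the exact budget.

**Lemma 3.** *There is an absolute constant $C_1\ge8$ with the following property. Given a certificate with $\lambda\le1/8$ and $L=\lambda^{-2}$, one can efficiently sample $S\subseteq T$ with $|S|\le K$ such that, for every $v$,*
$$\mathbb E\,\varphi(d_v(S))\le\varphi(C_1Lr_v).$$

## 5 Broader Impact and Limitations

The choice of $\alpha$ is usually treated as a purely ethical one. Our results show that it also has computational consequences. In the worst case, a planner who wants a uniform guarantee below $-1$ needs some flexibility in the budget. The algorithms use no community labels, which may help when protected attributes are unavailable.

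These are complexity results, and we report no experiments. The constant $C$ is large and unoptimized, and the algorithms use the ellipsoid method. For $\alpha<0$, the benchmark $M_\alpha(\mathbf u(O)^\kappa)$ depends on the whole utility vector of $O$ and not only on its welfare. Theorem 2 does not address discounts that may depend on the edge probability. Directed networks and the maximin limit, which is not additive, lie outside the classification.

## A Omitted Proofs from Section 4.2

**Proof of Proposition 2.** We divide each seed of $O$ among the members of $T$ and bound from below what each member receives. Let $I_t=\{t\not\leftrightarrow T-t\}$, an event of positive probability. Define
$$\pi_t(o)=\Pr(o\leftrightarrow t\mid I_t),\qquad\sigma_t(o)=\Pr(o\leftrightarrow T-t\mid I_t),\qquad a_t(o)=\frac{\pi_t(o)}{\pi_t(o)+\sigma_t(o)},$$
with $a_t(o)=0$ if $\pi_t(o)=0$. By (3), the denominator is at least $\sum_{t'\in T}\pi_{t'}(o)$. Hence $\sum_ta_t(o)\le1$, and the totals $a_t=\sum_{o\in O}a_t(o)$ satisfy $\sum_ta_t\le|O|$.

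Fix $t$ and drop it from the notation for $\pi,\sigma,\eta$. Put
$$B=T-t,\qquad u=u_t(O),\qquad\kappa=\frac{16\eta}{u^2},\qquad z=\frac{1-u}{1-\eta}.$$
Since $a_t\ge0$, inequality (5) will follow once we show
$$1-a_t\le\kappa z.\tag{7}$$

The events $o\leftrightarrow t$ and $o\leftrightarrow B$ are disjoint on $I_t$. So $\pi(o)+\sigma(o)\le1$ and $a_t(o)\ge\pi(o)$. A union bound gives
$$a_t\ge\sum_{o\in O}\pi(o)\ge\Pr(t\leftrightarrow O\mid I_t)\ge1-z.\tag{8}$$
This proves (7) when $\kappa\ge1$. If $\eta=0$, any seed in the component of $t$ has $a_t(o)=1$, so (7) again holds. We may therefore assume $\eta>0$, $\kappa<1$ and $a_t<1$.

*Step 1: some seed is close to $t$.* Let $o^*\in O$ maximize $\pi(o)$, and write $\pi^*=\pi(o^*)$. Put $s=\sqrt\eta<u/4$ and $O_1=\{o\in O:u_o(B)\le s\}$. Gluing gives $\eta\ge s\cdot u_t(O\setminus O_1)$, so $u_t(O\setminus O_1)\le s$. Therefore
$$\sum_{o\in O_1}\pi(o)\ge\Pr(t\leftrightarrow O_1,\ I_t)\ge u-s-\eta.$$
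By the Harris inequality, $\sigma(o)\le s$ on $O_1$. Thus
$$1>a_t\ge\frac{u-s-\eta}{\pi^*+s},$$
and so $\pi^*>u-2s-\eta>u/4$.

*Step 2: $t$ receives most of that seed.* The Harris inequality gives $\eta\ge\Pr(t\leftrightarrow o^*)\,u_{o^*}(B)\ge\pi^*u_{o^*}(B)$. Applying it once more,
$$\sigma(o^*)=\frac{\Pr(o^*\leftrightarrow B,\ t\not\leftrightarrow B+o^*)}{\Pr(I_t)}\le u_{o^*}(B)\,(1-\pi^*)\le\frac{\eta}{\pi^*}(1-\pi^*).$$
By Step 1, it follows that $1-a_t(o^*)\le\sigma(o^*)/\pi^*\le\kappa(1-\pi^*)$.

*Step 3: the remaining seeds.* By (8) and $\kappa<1$,
$$\sum_{o\ne o^*}a_t(o)\ge\kappa\sum_{o\ne o^*}\pi(o)\ge\kappa(1-z-\pi^*).$$
Subtracting this from the bound of Step 2 proves (7), and hence (5).

To deduce (6), put $x=1/u\ge1$. By the inequality of arithmetic and geometric means,
$$x^{16}-1=(x-1)\sum_{j=0}^{15}x^j\ge16x(x-1)=\frac{16(1-u)}{u^2}.$$
So each term of (5) is at most $\min\{1,\varphi_1(16d_t(O))/\varphi_1(d_t(B))\}$. For $\beta\in[0,1]$ we have $\varphi_\beta=\chi\circ\varphi_1$, where $\chi(y)=\varphi_\beta(\ln(1+y))$ is increasing, concave and zero at zero. Every such $\chi$ satisfies $\min\{1,y/y'\}\le\chi(y)/\chi(y')$. This gives (6). ∎

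## B Omitted Proofs from Section 4.3

**Proof of Lemma 1.** For each integer power $R$ of two, let $V_R=\{v:R/2<s_v\le R\}$. Start with the current set equal to $V$, and process the nonempty classes in decreasing order of $R$. Each of them has $R\ge\lambda$.

In stage $R$, let $B$ be the current set minus $V_R$, and start with $H=\emptyset$. Make the following moves while either applies:

- Add $v\in V_R\setminus H$ to $H$ if $\hat d_v(B\cup H)>1.9R$.
- Remove $t$ from $H$ if $\hat d_t((B\cup H)-t)<1.1R$.

Then make $B\cup H$ the current set.

*Termination.* Let $\nu(X)$ be $|X|$ minus the expected number of open clusters meeting $X$. For $v\notin X$ we have $\nu(X+v)-\nu(X)=u_v(X)\ge0$. With $\theta=e^{-1.5R}$, consider the potential
$$\theta|H|-\nu(B\cup H)+\nu(B).$$
It starts at zero and never exceeds $\theta N$. An addition raises it by at least $\theta-e^{-1.9R}$. Since $\zeta\le R/20$, a removal raises it by at least $e^{-1.15R}-\theta$. Both quantities are at least $\theta\lambda/4$, so a stage has at most $4N/\lambda$ moves.

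*Separation.* When stage $R$ ends, each $t\in H$ is at distance at least $1.1R$ from the rest of the current set. Later stages only shrink that set. Hence $\hat d_t(T-t)\ge1.1R-\zeta\ge R\ge s_t$ for the final set $T$.

*Coverage.* When stage $R$ ends, every member of the old current set is within distance $1.9R+\zeta\le2R$ of the new one. By (2), the stage increases the distance from any vertex to the current set by at most $2R$. A vertex $v\in V_R$ belongs to the current set until its own stage. So $d_v(T)\le2R(1+\frac12+\frac14+\cdots)=4R\le8s_v$. ∎

**Proof of Lemma 2.** We need only consider sets $O$ with all distances finite, and at least one exists. For these, $d_v(O)\le N\ln(1/p_{\min})$, where $p_{\min}$ is the least edge probability. Put $r_{\max}=16N\ln(1/p_{\min})+2$, and fix the estimates in (C2) once and for all.

Work in the coordinates $y_v=\varphi(r_v)$. Conditions (C1) and $r_v\le r_{\max}$ are linear in $\mathbf y$. So is (C2), by (4), and so is (C4) for any given $T$. The function $F$ is increasing and convex in $\mathbf y$. This is clear when $\beta=0$. When $\beta'=\beta>0$, it follows from $\varphi(\Lambda r_v)=((1+\beta y_v)^\Lambda-1)/\beta$.

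Run the ellipsoid method, starting from a ball containing $[0,\varphi(r_{\max})]^V$. At each center, do the following.

1. If (C1), (C2) or a bound $r_v\le r_{\max}$ fails, cut with that inequality.
2. Otherwise, apply Lemma 1 with $s_v=Lr_v$ to obtain $T$ satisfying (C3). If (C4) fails, cut with (C4) for this $T$.
3. Otherwise, record the certificate $(\mathbf r,T)$ and keep the halfspace $\{\mathbf y':\nabla F(\mathbf y)\cdot(\mathbf y'-\mathbf y)\le0\}$.

At the end, return the recorded certificate with the least value of $F$.

Fix $O$ and consider the box
$$16d_v(O)+\lambda/L\ \le\ r_v\ \le\ 16d_v(O)+2\lambda/L\qquad(v\in V).$$
Every point of the box satisfies (C1) and the upper bounds. It satisfies (C2), because $d_w(O)\le d_v(\{w\})+d_v(O)$ and $\lambda/L+16\zeta\le2\lambda$. It satisfies (C4) for every $T$ that arises, by (6) and $D_t\le d_t(T-t)$. Thus only Step 3 can cut off a point of the box.

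Since $\varphi'\ge1$, each side of the box has length at least $\lambda/L$ in the $\mathbf y$ coordinates. The initial radius is at most exponential in a polynomial of the input size. After polynomially many iterations the ellipsoid has smaller volume than the box, so Step 3 has cut off some point of the box. By convexity, the certificate recorded at that moment has no larger $F$ than that point. Monotonicity of $F$ gives the claim.

As usual, polynomially many bits of precision suffice (Grötschel, Lovász, and Schrijver 1988). Rounding errors are absorbed by applying the volume argument to the middle third of the box. ∎

**Proof of Lemma 3.** If $|T|\le K$, return $T$. Otherwise put $\rho_t=\varphi(r_t)/\varphi(D_t)\le\lambda^2$ and $P=\sum_t\rho_t\ge|T|-K$. Let $\mu=8\lambda^2$, so that $\mu\le\lambda\le1/8$.

*Step 1: protect a backup set.* Choose $B\subseteq T$ uniformly at random. Call $t$ *eligible* if $t\notin B$ and $\hat d_t(B)\le D_t+\zeta+\ln2$.

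Given $t\notin B$, the sets $B$ and $(T-t)\setminus B$ have the same distribution, and the utilities they give $t$ sum to at least $u_t(T-t)$. Hence $t$ is eligible with probability at least $1/4$. The total $P'$ of $\rho_t$ over eligible vertices has mean at least $P/4$ and is at most $P$. So $P'\ge P/8$ with probability at least $1/7$. Repeat until this happens, and fix $B$.

*Step 2: remove seeds.* Put $x_t=\rho_t(|T|-K)/P'$ for eligible $t$, and $x_t=0$ otherwise. Then $x_t\le8\rho_t\le\mu$. Sample $X$ by dependent rounding and return $S=T\setminus X$.

We have $|S|=K$ and $S\supseteq B$. Each $t\in X$ therefore has $d_t(S)\le D_t+2\zeta+\ln2\le D_t+1$. By (4),
$$x_t\,\varphi(D_t+1)\le x_t\big(2+3\varphi(D_t)\big)\le2\mu+24\,\varphi(r_t).\tag{9}$$
A vertex with $D_t=\infty$ is never removed, and we read its left side as zero.

*Step 3: two bounds on the damage.* Fix $v$. Put
$$s=Lr_v\ge\lambda,\qquad d=d_v(T)\le8s,\qquad Z=d_v(S)-d\ge0.$$
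Order $T$ arbitrarily. Let $w_t$ be the conditional probability, given $v\leftrightarrow T$, that $t$ is the first member of $T$ joined to $v$. Then $\sum_tw_t=1$. With $Y=\sum_{t\in X}w_t$ we have $u_v(S)\ge(1-Y)u_v(T)$, so
$$\varphi(Z)\le e^Z-1\le\frac Y{1-Y}.\tag{10}$$

Let $t^*$ maximize $w_t$ and write $w=w_{t^*}$. Then $d_v(\{t^*\})\le d+\ln(1/w)$, so $Z\le\ln(1/w)+d_{t^*}(S)$. By (4),
$$\varphi(Z)\le\Big(\frac1w-1\Big)+\frac1w\,\mathbf 1\{t^*\in X\}\,\varphi(D_{t^*}+1).\tag{11}$$
Also, (C2) gives
$$r_{t^*}\le131s+16\ln(1/w).\tag{12}$$

We claim that $\mathbb E\,\varphi(Z)\le C_0\,\varphi(163s)$ for an absolute constant $C_0\ge1$. In proving this we use $\mu\le\lambda\le s\le\varphi(s)$.

*Case 1: $w>1-\lambda$.* Here $\ln(1/w)\le1/w-1\le2\lambda$, so $r_{t^*}\le163s$. By (9) and (11),
$$\mathbb E\,\varphi(Z)\le2\lambda+2\big(2\mu+24\varphi(163s)\big),$$
which proves the claim.

*Case 2: $w\le1-\lambda$.* For $t\ne t^*$ put $c_t=w_t/(1-w)$. These numbers sum to one and satisfy $c_t\le\min\{1,w/(1-w)\}\le2w$. Let $Y'=\sum_{t\in X-t^*}c_t$, and let $\mathcal B$ be the event $Y'>1/2$.

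Outside $\mathcal B$ we have $1-Y\ge(1-w)(1-Y')\ge\lambda/2$. By (10),
$$\mathbb E[\varphi(Z);\,\mathcal B^c]\le2\,\mathbb E[Y]/\lambda\le16\lambda.$$

On $\mathcal B$ we use exponential moments, as in Panconesi and Srinivasan (1997). Put $\tau=1/(2w)$, so that $\tau c_t\le1$, and let $J$ be either $\emptyset$ or $\{t^*\}$. The expression
$$e^{\tau Y'}-1=\prod_{t\ne t^*}\big(1+(e^{\tau c_t}-1)\mathbf 1\{t\in X\}\big)-1$$
is a polynomial in the indicators with nonnegative coefficients. Apply the correlation property of dependent rounding to each monomial, and use $e^x-1\le2x$ on $[0,1]$. This gives
$$\mathbb E\big[(e^{\tau Y'}-1)\mathbf 1\{J\subseteq X\}\big]\le\Pr(J\subseteq X)\,(e^{2\mu\tau}-1)\le\Pr(J\subseteq X)\cdot8\mu\,(e^{\tau/4}-1).$$
The last step uses convexity and $8\mu\le1$. On $\mathcal B$ we have $e^{\tau Y'}-1\ge e^{\tau/2}-1$, so Markov's inequality yields
$$\Pr(\mathcal B,\ J\subseteq X)\le8\mu\,e^{-1/(8w)}\Pr(J\subseteq X).$$
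Combining this with (9) and (11),
$$\mathbb E[\varphi(Z);\,\mathcal B]\le8\mu\,e^{-1/(8w)}\,w^{-1}\big(1+2\mu+24\varphi(r_{t^*})\big).$$
By (4) and (12), $\varphi(r_{t^*})\le w^{-16}(1+\varphi(131s))$. The function $w^{-17}e^{-1/(8w)}$ is bounded on $(0,1]$. So the right side is $O(\mu)(1+\varphi(131s))=O(\varphi(131s))$, and the claim follows.

Finally, by the claim and (4),
$$\mathbb E\,\varphi(d+Z)=\varphi(d)+e^{\beta d}\,\mathbb E\,\varphi(Z)\le\varphi(d+163C_0s).$$
Take $C_1=8+163C_0$. ∎

## C Omitted Proofs from Section 4.1

### C.1 The Algorithms

If $G$ has more than $K$ components, every competing seed set has welfare $-\infty$ for $\alpha\le0$, and there is nothing to prove. Assume otherwise.

**Proof of Theorem 1.** Apply Lemma 2 with
$$\beta=\beta'=-\alpha,\qquad\lambda=\frac{\delta}{5C_1},\qquad L=\lambda^{-2},\qquad\Lambda=2C_1L.$$
Sample from Lemma 3 several times and keep the set $S$ with the least $\sum_v\varphi(\hat d_v(S))$. By Markov's inequality and (4), with probability as close to one as desired,
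$$\sum_v\varphi(\hat d_v(S))\le2\sum_v\varphi(C_1Lr_v)\le F(\mathbf r)\le\sum_v\varphi\big(32C_1L\,d_v(O)+4C_1\lambda\big)$$
for all $|O|\le K$. By (4), adding $\zeta$ to every argument in the first and last sums preserves the inequality. Hence
$$\sum_v\varphi(d_v(S))\le\sum_v\varphi\big(C\delta^{-2}d_v(O)+\delta\big),\qquad C=800\,C_1^3.$$
Equivalently, $M_\alpha(\mathbf u(S))\ge e^{-\delta}M_\alpha(\mathbf u(O)^{C/\delta^2})$, and $e^{-\delta}\ge1-\delta$. ∎

**Proof of Theorem 4.** Apply Lemma 2 with
$$\beta=0,\qquad\beta'=-\alpha,\qquad\lambda=\delta/16,\qquad L=1+1/\varepsilon,\qquad\Lambda=8L,$$
and return $T$. By (C4), $|T|-K\le|T|/L$, so $|T|\le(1+\varepsilon)K$. By (C3),
$$\sum_v\varphi_{\beta'}(d_v(T))\le F(\mathbf r)\le\sum_v\varphi_{\beta'}\big(128L\,d_v(O)+\delta\big).$$
Since $128L\le256/\varepsilon$, this is the stated guarantee. ∎

### C.2 Hardness

**Proof of Theorem 2.** Put $\ell(u)=f(1)-f(\min\{u,1\})$, which is nonnegative and nonincreasing. Guarantee (1) says that
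$$\sum_v\ell(u_v(S))\le\sum_v\ell(g(u_v(O))).$$
By assumption, $u\ell(u)$ is unbounded as $u\to0$. Since $\ell$ is monotone, for every fixed $b>0$,
$$\limsup_{j\to\infty,\ j\in\mathbb N}\ \ell(b/j)/j=\infty.\tag{13}$$
We reduce from Label Cover, using colorings of the labels in the spirit of the partition systems of Feige (1998).

*Constants.* Choose the following in order. All depend only on $f$ and $g$.

1. Let $R=\ell(g(1/2))+1$. By (13), choose an integer $q\ge4$ with $\ell(4/q)>4qR$.
2. Take Label Cover with $\xi=1/(8q^2)$. Put $a=|\Sigma_A|$, $c=\Delta_Aq^{|\Sigma_B|}$ and $\gamma=1/(2qa^2)$.
3. Choose an integer $W$ such that $\omega=a\Delta_B/(cW)$ satisfies $\omega\,\ell(g(\gamma/5))\le1$.
4. By (13), choose an integer $m$ such that $p=1/(m\Delta_B)$ satisfies
$$p\le\gamma/2,\qquad acp\le\frac1{8q^2},\qquad\ell(acp)>2qWRm.$$

*The network.* We first describe nodes and links.

For each $x\in A$ and $i\in\{1,\dots,m\}$, create a *gadget* consisting of the $a$ *options* $(x,i,\sigma)$ with $\sigma\in\Sigma_A$. Join the options of a gadget pairwise by strong links.

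For each $y\in B$ and each coloring $\psi:\Sigma_B\to\{1,\dots,q\}$, create a *client* $(y,\psi)$. There are $n=|B|q^{|\Sigma_B|}$ clients. Join $(y,\psi)$ to $(x,i,\sigma)$ by a weak link whenever $e=(x,y)$ is an edge and $\psi(\mathrm{pr}_e(\sigma))=1$. An option has at most $c$ weak links, and a client has at most $m\Delta_Ba=a/p$.

Now replace each option by a clique of $Q$ vertices and each client by a clique of $mWQ$ vertices. Every edge has probability $p$. A weak link is a single edge between the two cliques. A strong link is a matching of $\lfloor\gamma/p\rfloor$ edges, so it contains an open edge with probability between $\gamma/4$ and $\gamma$.

Take $Q\ge\gamma/p$ large enough that, with probability at least $0.9$, every clique is connected by its own open edges. Polynomial $Q$ suffices, since two vertices of a clique lack a common open neighbor with probability at most $(1-p^2)^{Q-2}$.

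The clients contain $P=nmWQ$ vertices. Since $|A|\Delta_A=|B|\Delta_B$, the options contain $\omega P$ vertices. The budget is
$$K=m|A|+n-n/q.$$

*Completeness.* Suppose labels $(\sigma_x)$ and $(\tau_y)$ satisfy all edges. Let $O$ contain one vertex from each option $(x,i,\sigma_x)$ and one from each client $(y,\psi)$ with $\psi(\tau_y)\ne1$. Then $|O|=K$.

Each remaining client has weak links to $m\Delta_B=1/p$ seeded options. So every client vertex has utility at least $0.9(1-1/e)>1/2$. Every option vertex has utility at least $0.9\gamma/4>\gamma/5$. Therefore
$$\sum_v\ell(g(u_v(O)))\le P\,\ell(g(1/2))+\omega P\,\ell(g(\gamma/5))\le RP.\tag{14}$$

*Decoding.* Let $|S|\le K$. Call a node seeded if its clique meets $S$. In each gadget that has a seeded option, designate one as *primary* and call the other seeded options *extra*.

For $y\in B$ and $\tau\in\Sigma_B$, count the pairs $(e,i)$ such that $e=(x,y)$ is an edge and gadget $(x,i)$ has a primary option whose label $\sigma$ satisfies $\mathrm{pr}_e(\sigma)=\tau$. Let $\nu_y(\tau)$ be $p$ times this count. Then $\sum_\tau\nu_y(\tau)\le1$.

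Form $m$ labelings. The $i$-th gives $x$ the primary label of gadget $(x,i)$, or an arbitrary label if there is none. It gives $y$ a label maximizing $\nu_y$. On average these labelings satisfy at least a fraction $\mathbb E_y\max_\tau\nu_y(\tau)$ of the edges, where $y$ is uniform in $B$.

*Soundness.* Suppose none of these labelings satisfies more than a $\xi$ fraction of the edges. Then
$$\mathbb E_y\sum_\tau\nu_y(\tau)^2\le\mathbb E_y\max_\tau\nu_y(\tau)\le\xi.\tag{15}$$
We show that $\sum_v\ell(u_v(S))>RP$. Contracting each clique only increases utilities, so we may bound them on the graph of nodes and links.

Let $J$ be the number of unseeded gadgets, $U$ the number of unseeded clients and $X$ the number of extra options. The budget constraint gives
$$U+J\ge n/q+X.\tag{16}$$

*Case 1: $J\ge n/(2q)$.* A vertex in an unseeded gadget is reached only if one of the gadget's at most $ac$ weak links is open. Its utility is thus at most $acp$. The total loss is at least
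$$\frac n{2q}\,Q\,\ell(acp)>RP.$$

*Case 2: $J<n/(2q)$.* By (16), $U>n/(2q)$ and $X\le n$. An unseeded client is reached only if it has an open link to an option that is seeded or has another open link. If the client is linked to $k$ seeded options, its utility is therefore at most
$$pk+a(a\gamma+cp)\le pk+1/q.$$

Primary options contribute $\sum_{\tau:\psi(\tau)=1}\nu_y(\tau)$ to $pk$. For uniform $\psi$, this has mean at most $1/q$ and variance at most $\sum_\tau\nu_y(\tau)^2/q$. By Chebyshev's inequality and (15), it exceeds $2/q$ for at most $q\xi n=n/(8q)$ clients.

Extra options contribute at most $ncp$ in total over all clients. So they contribute more than $1/q$ to at most $qncp\le n/(8q)$ clients.

At least $n/(4q)$ unseeded clients remain, and each has utility at most $4/q$. The total loss is at least
$$\frac P{4q}\,\ell(4/q)>RP.$$

*Conclusion.* Run an algorithm with guarantee $g$ on this network. Accept if one of the $m$ decoded labelings satisfies more than a $\xi$ fraction of the edges. An instance of value at most $\xi$ is never accepted. On a satisfiable instance, (1) and (14) give loss at most $RP$ with probability at least $2/3$, and soundness then forces acceptance. Hence NP = RP. ∎

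### C.3 The Classification

**Proof of Theorem 3.** Theorem 2 gives one direction. For the other, suppose $uf(u)$ is bounded.

If $f(0)$ is finite, normalize so that $f(0)=0$ and $f(1)=1$. Concavity gives $f(u)\ge u$. The greedy algorithm of Kempe, Kleinberg, and Tardos (2003) attains at least half of the maximum total reach, so
$$\sum_vf(u_v(S))\ge\sum_vu_v(S)\ge\sum_vu_v(O)/2.$$
This is the guarantee $g(u)=f^{-1}(u/2)$.

If $f(0)=-\infty$, then $\ell=f(1)-f$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$, and $\ell(u)\le b/u$ for some constant $b$. Theorem 1 with $\alpha=-1$ and $\delta=1/2$ gives
$$\sum_v\ell(u_v(S))\le b\sum_v\frac1{u_v(S)}\le2b\sum_vu_v(O)^{-4C}.$$
This is the guarantee $g(u)=\ell^{-1}(2b\,u^{-4C})$. ∎

**Proof of Corollary 1.** Let $\bar u_v$ be the average utility in the community of $v$. For any $w$ in that community, the Harris inequality gives $u_v(O)\ge h\,u_w(O)$. Hence $u_v(O)\ge h\,\bar u_v(O)$. By Jensen's inequality and (1),
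$$\sum_vf(\bar u_v(S))\ge\sum_vf(u_v(S))\ge\sum_vf\big(g(u_v(O))\big)\ge\sum_vf\big(g(h\,\bar u_v(O))\big).$$
Hardness carries over because singleton communities are $h$-cohesive. ∎

## D Omitted Proofs from Section 2

**Proof of Proposition 1.** (a) Take an instance of Dominating Set with $K<N$, and give every edge probability $p=2^{-N^2}$. We may assume that seed sets have size exactly $K$.

Under a dominating set $O$, every utility is at least $p$. Under a non-dominating set $S$, every non-seed has utility at most $Np$, and some vertex has utility at most $(Np)^2$. Hence
$$\frac{M_0(\mathbf u(S))}{M_0(\mathbf u(O))}\le Np^{1/N},\qquad\frac{M_\alpha(\mathbf u(S))}{M_\alpha(\mathbf u(O)^\kappa)}\le N^{2+1/|\alpha|}p^{2-\kappa}\quad(\alpha<0).$$
Both bounds tend to zero. For large $N$, either guarantee would force the algorithm to return a dominating set whenever one exists.

(b) Take an instance of Vertex Cover. For each vertex $x$, create a clique with one member $(x,e)$ for each edge $e$ at $x$, and give its edges probability $1/2$. For each edge $e=\{x,y\}$, let $\{(x,e),(y,e)\}$ be a community. Community welfare is finite exactly when the seeded cliques form a vertex cover. A discount keeps positive utilities positive, so any guarantee would find a cover of size at most $K$ whenever one exists. ∎
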